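# Admissibility and the Price of a Single Prior in Universal and Uniform Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection aggregation with squared loss over finite dictionaries of $[0,1]$-valued functions. Høgsgaard, Rebeschini and Wegel showed that $Q$-aggregation has minimax optimal tails and learns every fixed distribution exponentially fast. We ask whether an admissible estimator, or a Bayesian one, can do the same.

For admissibility the answer is yes. With responses in $[0,1]$, a variant of $Q$-aggregation is admissible at every sample size, has minimax optimal tails, and has exponentially small excess risk with exponentially high probability.

For exponential weights with a fixed temperature and a fixed prior on $[0,1]$-valued predictors, the answer is no. On a dictionary of two constants, every prior with this exponential guarantee has worst-case excess risk of order at least $n^{-1/2}$ with constant probability. However, for every finite dictionary and every $\gamma<1$, some prior has minimax optimal tails and the universal rate $\exp(-cn^\gamma)$. In Gaussian white noise of level $\sigma$ we determine the trade-off exactly: if $C>2\sigma^2$ is the coefficient of $\log(1/\delta)/n$ in the uniform bound, the supremum of the exponents attainable on all finite dictionaries is $(C-2\sigma^2)/(C+2\sigma^2)$. We also treat the Bernoulli likelihood, for which our positive result needs a dictionary bounded away from $0$ and $1$ and gives a smaller exponent.

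## 1 Introduction

Let $\mathcal F=\{f_1,\dots,f_M\}$ be a dictionary of measurable functions $\mathcal X\to[0,1]$, and let $S=(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times[0,1]$. In *model selection aggregation*, a predictor $\hat f$ is judged by its excess risk
$$\mathcal E(\hat f)=R(\hat f)-\min_k R(f_k),\qquad R(f)=\mathbb E(f(X)-Y)^2 .$$
No relation between $P$ and $\mathcal F$ is assumed.

There are two benchmarks. The *uniform* one, called minimax optimality along the tail, asks for a single constant $K$ such that
$$\mathbb P\Big(\mathcal E(\hat f)>K\frac{\log(M/\delta)}{n}\Big)\le\delta\qquad\text{for all }\mathcal F,P,n\text{ and }\delta<\tfrac12. \tag{1}$$
The *universal* one lets the constants $K,c>0$ depend on $(P,\mathcal F)$ and asks that
$$\mathbb P\big(\mathcal E(\hat f)>Ke^{-cn}\big)\le Ke^{-cn}\qquad\text{for all }n. \tag{2}$$
Høgsgaard, Rebeschini and Wegel [12] proved that $Q$-aggregation meets both, unlike the other standard estimators that they examine. Their paper ends by asking when a designer has to choose between notions of optimality, and it proposes admissibility as a further notion to consider.

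Admissibility comes from decision theory, which also suggests a second requirement: that the predictions at all sample sizes arise by updating *one prior*. Much of aggregation theory grew out of such estimators, under the name of exponential weights [6, 17]. With a prior on the dictionary they violate (1) [7, 15], and the known optimal procedures rest on other principles. But a prior need not be supported on the dictionary, so these lower bounds do not rule out Bayesian updating itself.

> **Question:** *Can an admissible estimator, or an estimator that updates a single prior, meet both benchmarks?*

We show that an admissible estimator can. A single prior can meet either benchmark but not both, and we determine how close it can come.

### 1.1 Definitions and Preliminaries

We use two sampling models.

- **Model (B)** is the bounded model above. Here $\|\cdot\|$ is the norm of $L^2(P_X)$, while $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the empirical inner product and norm. In particular, $\langle Y,h\rangle_n=\frac1n\sum_iY_ih(X_i)$.
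- **Model (G)** is Gaussian white noise of level $\sigma>0$. A distribution is specified by a known probability measure $\mu$ on $\mathcal X$ and an unknown $\eta\in L^2(\mu)$. We observe $\langle Y,h\rangle_n=\langle\eta,h\rangle+\sigma n^{-1/2}\xi(h)$, where $\xi$ is the isonormal process on $L^2(\mu)$. The risk is $R(f)=\|f-\eta\|^2$. For functions, $\langle\cdot,\cdot\rangle_n$ is the inner product of $L^2(\mu)$.

In both models, put
$$\mathcal E(g,f)=R(g)-R(f),\qquad \widehat{\mathcal E}(g,f)=2\langle Y-g,f-g\rangle_n-\|g-f\|_n^2 .$$
In (B), $\widehat{\mathcal E}(g,f)=\widehat R(g)-\widehat R(f)$, where $\widehat R$ is the empirical risk. In proofs, $K$ and $c$ denote positive constants that do not depend on $n$ and may change between occurrences.

**Definition 1 (Tail constant and universal exponent).** Fix a model and a finite dictionary. An estimator has

- *tail constant* $C$ if, for some $D<\infty$, all distributions, all $n$ and all $\delta\in(0,1)$,
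$$\mathbb P\Big(\mathcal E(\hat f)>\frac{D+C\log(1/\delta)}{n}\Big)\le\delta;$$
- *universal exponent* $\gamma$ if every distribution admits $K,c>0$ such that $\mathbb P(\mathcal E(\hat f)>Ke^{-cn^\gamma})\le Ke^{-cn^\gamma}$ for all $n$.

Thus (1) implies a finite tail constant, and (2) is the case $\gamma=1$.

**Definition 2 (Single-prior estimators).** Let $\theta$ be an increasing link function and let $\psi'(u)=u\theta'(u)$. Given a prior $\Pi$ on $[0,1]$-valued predictors, define
$$L_n(g)=n\langle Y,\theta\circ g\rangle_n-n\langle 1,\psi\circ g\rangle_n,\qquad \Pi_n(dg)\propto e^{L_n(g)}\Pi(dg),\qquad \hat f_\Pi=\int g\,d\Pi_n .$$
The prior may depend on the dictionary, but not on $n$, $\delta$ or the data. We consider two links.

- The *Gaussian link* $\theta(u)=2u/\beta$ gives exponential weights at a fixed temperature $\beta>0$. In (G), the choice $\beta=2\sigma^2$ gives the ordinary posterior.
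- The *logistic link* $\theta(u)=\log\frac u{1-u}$, used only in (B), gives the likelihood $\prod_i g(X_i)^{Y_i}(1-g(X_i))^{1-Y_i}$. For binary responses this gives the ordinary posterior. We consider only priors for which the posterior is defined.

**Definition 3 (Admissibility).** An estimator is *admissible* at sample size $n$ over a family of distributions if no estimator has expected risk at most as large on the whole family and strictly smaller on some member.

The following standard inequality converts an empirical margin $\kappa\|g-f\|_n^2$ into a tail constant.

**Lemma 1.** *Let $f,g$ be fixed $[0,1]$-valued functions, let $\kappa>0$, and set*
$$C=1+2/\kappa\ \text{ in (B)},\qquad C=2\sigma^2/\kappa\ \text{ in (G)}. \tag{3}$$
*Then $\mathbb E\exp\big\{\frac nC\big[\mathcal E(g,f)-\widehat{\mathcal E}(g,f)-\kappa\|g-f\|_n^2\big]\big\}\le1$.*

*Proof.* In (G), $\mathcal E-\widehat{\mathcal E}=2\sigma n^{-1/2}\xi(g-f)$, and the claim holds with equality.

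In (B), let $\lambda=1/C$ and $U=(f(X)-Y)^2-(g(X)-Y)^2$. Then $|U|\le1$ and $U^2\le4(g-f)^2(X)$. Since $\log(1+z)\ge z-z^2/(2(1-\lambda))$ for $z\ge-\lambda$,
$$\exp\{\lambda U-\lambda\kappa(g-f)^2(X)\}\le1+\lambda U .$$
The right side has mean at most $e^{-\lambda\mathcal E(g,f)}$. Multiply over the sample. ∎

### 1.2 Summary of Main Results

For a single prior, the two benchmarks conflict even when $M=2$. The conflict disappears if (2) is weakened to any exponent below one.

**Theorem (Consequence of Theorems 1–3).** *Fix either model and the Gaussian link at any temperature.*

1. *For every $\gamma\in(0,1)$ and every finite dictionary, some prior has universal exponent $\gamma$ and satisfies (1), with a constant independent of the dictionary.*
2. *On a dictionary of two constants, every prior with universal exponent $1$ has worst-case excess risk at least $c/\sqrt n$ with probability at least $c$, for some $c>0$ and all large $n$.*
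3. *In (G), for $C>2\sigma^2$, the supremum of the exponents compatible with tail constant $C$ on all finite dictionaries is*
$$\gamma^\star(C)=\frac{C-2\sigma^2}{C+2\sigma^2}.$$

In (B) we obtain $1-\gamma^\star(C)\asymp1/C$ for $C>3$. For the logistic link, no prior has exponent $1$ on our two-element dictionary. For finite dictionaries with values in $[\varepsilon,1-\varepsilon]$, some prior still satisfies (1), with a constant and a positive exponent that depend on $\varepsilon$.

Admissibility, in contrast, is compatible with both benchmarks.

**Theorem (Consequence of Theorem 4).** *In (B), for every finite dictionary, an explicit estimator satisfies (1) and (2) and is admissible over all distributions at every sample size.*

| Estimator in model (B) | Satisfies (1) | Universal exponent | Admissible |
|---|---|---|---|
| Empirical risk minimization (ERM), ties broken in a fixed order | no | $1$ | yes (Lemma 2) |
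| Exponential weights on the dictionary | no | $1$ | ? |
| $Q$-aggregation | yes | $1$ | ? |
| Exponential weights with the prior of Theorem 1 | yes | any prescribed $\gamma<1$ | ? |
| Estimator of Theorem 4 | yes | $1$ | yes |

*Table 1. For the rates in the first three rows, see [12]. A question mark means that we do not decide the entry.*

### 1.3 Related Work and Background

**Model Selection Aggregation.** The optimal rate is due to Tsybakov [23]. It is attained in deviation by the star estimator [1], by $Q$-aggregation [7, 16, 21], and by suitable online-to-batch conversions [24]. Exponential weights on the dictionary are suboptimal in deviation [7, 15], although they are optimal in expectation at high temperature [11]. Our upper bounds pass through an empirical margin inequality of the kind used in [1, 19].

**Bayesian Aggregation.** Priors on combinations of dictionary elements have been studied before. They yield sharp oracle inequalities in expectation for fixed design [22], contraction rates for convex and linear aggregation [25], and high-probability inequalities with leading constant above one [8]. Under misspecification the ordinary posterior can be inconsistent, and tempering is a common remedy [2, 9]. We know of no earlier fixed prior shown to satisfy (1) for all distributions.

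Our construction borrows three ideas. Its steps toward dictionary elements are those of greedy mixture fitting [18]. Taking them in the natural parameter resembles multiaccuracy boosting [14]. Rapidly vanishing prior mass near a null value is the idea behind the non-local priors of Johnson and Rossell [13], who obtained stretched-exponential convergence of Bayes factors.

**Universal Learning and Admissibility.** Universal rates were systematized in [3] and extended to agnostic classification in [10]. The closest work is [12], whose trade-off applies to all algorithms but requires an infinite dictionary and a restricted family of distributions. Conflicts between pointwise and worst-case behavior are classical [5, 26]. The one found here is specific to single-prior estimators, since $Q$-aggregation avoids it on the same problem. Our admissibility proof uses limits of Bayes rules on finite sample spaces, in the tradition of [4, 20].

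## 2 Optimal Tails from a Single Prior

### 2.1 Warm-up: Repeated Averaging

The mechanism behind the uniform bound is easiest to see at high temperature, where it works for arbitrary dictionaries.

Let $\pi$ be any prior on a jointly measurable family of $[0,1]$-valued functions. Draw a depth $d\ge0$ with probability $2^{-d-1}$, and draw $h_0,\dots,h_d$ independently from $\pi$. Set $g_0=h_0$ and $g_i=(g_{i-1}+h_i)/2$. Let $\Pi$ be the law of the word $(h_0,\dots,h_d)$, which represents the predictor $g_d$.

**Proposition 1.** *In (B), use the Gaussian link with $\beta\ge20$. With probability at least $1-\delta$, simultaneously for all distributions $\rho$ on the family,*
$$R(\hat f_\Pi)\le\mathbb E_{f\sim\rho}R(f)+\frac{2\beta(\mathrm{KL}(\rho,\pi)+\log2)+13\log(1/\delta)}n .$$

*Proof.* Write $H=\mathrm{KL}(\rho,\pi)+\log2$ and $H_n=\mathrm{KL}(\Pi_n,\Pi)$. Let $\mathbf E$ average over independent $g\sim\Pi_n$ and $f\sim\rho$.

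The posterior minimizes $Q\mapsto n\mathbb E_Q\widehat R+\beta\,\mathrm{KL}(Q,\Pi)$. Comparing it with the law of a one-letter word drawn from $\rho$ gives
$$n\mathbf E\,\widehat{\mathcal E}(g,f)+\beta H_n\le\beta H .$$
Next compare it with the law obtained by appending a letter from $\rho$ to a word from $\Pi_n$. This law has divergence $H_n+H$ from $\Pi$, so
$$n\mathbf E\big[\tfrac12\widehat{\mathcal E}(g,f)+\tfrac14\|g-f\|_n^2\big]\le\beta H .$$
Adding the two inequalities and multiplying by $2/3$ yields
$$n\mathbf E\big[\widehat{\mathcal E}(g,f)+\tfrac16\|g-f\|_n^2\big]+\tfrac23\beta H_n\le\tfrac43\beta H .$$

Now integrate Lemma 1 with $\kappa=1/6$ against $\Pi\otimes\pi$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-\delta$, for all $\rho$,
$$n\mathbf E\,\mathcal E(g,f)\le n\mathbf E\big[\widehat{\mathcal E}(g,f)+\tfrac16\|g-f\|_n^2\big]+13\big(H_n+H+\log(1/\delta)\big).$$
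Since $2\beta/3\ge13$, the last two displays and convexity of $R$ prove the claim. ∎

The posterior thus generates its own empirical margin. A predictor without that margin loses its weight either to the comparator or to its own average with the comparator.

### 2.2 A Prior with Uniform and Universal Guarantees

The prior above gives substantial mass to predictors close to dictionary elements, which works against fast universal rates. The next theorem controls this mass. It also allows every temperature, and a likelihood that differs from the loss.

**Theorem 1.** *Fix a model, a link, and a compact interval $I\subseteq[0,1]$ on which $\theta'$ is bounded. Put $\chi=\max_I\theta'/\min_I\theta'$. Let $\kappa\in(0,1)$, let $C$ be given by (3), and let*
$$0<\gamma<\frac{1-\kappa}{2\chi-1+\kappa}.$$
*There is a constant $D$, depending only on these choices, with the following property. For every finite or countable dictionary of $I$-valued functions and all weights $\pi_k>0$ with $\sum_k\pi_k\le1$, there is a prior $\Pi$ such that:*

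1. *For every distribution and all $n,k,\delta$, with probability at least $1-\delta$,*
$$R(\hat f_\Pi)\le R(f_k)+\frac{D\log(4/\pi_k)+C\log(1/\delta)}n .$$
2. *If the dictionary is finite, then $\hat f_\Pi$ has universal exponent $\gamma$.*

Taking $\pi_k=1/M$ gives (1). For the Gaussian link we may take $I=[0,1]$, and $\chi=1$. For the logistic link on $I=[\varepsilon,1-\varepsilon]$, we have $\chi=1/(4\varepsilon(1-\varepsilon))$. The proof is in Appendix A.

**Proof Outline.** We again build predictors by steps toward dictionary elements, with three changes.

First, the step is chosen so that its log-likelihood gain, combined with the gain from jumping directly to the comparator, reproduces the difference of *squared* losses up to a controlled quadratic term. This handles the mismatch between likelihood and loss.

Second, a step toward one element may land near another. In that case we split it into two steps that pass on either side, which has no first-order effect on average.

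Third, the negative log prior grows geometrically with the number of steps. The splitting ensures that only long words come close to the dictionary, and this growth makes long words unlikely.

## 3 Best of Both Worlds for a Single Prior?

### 3.1 Two Impossibility Results

Both results concern the dictionary of constants $\mathcal F_0=\{1/4,1/3\}$. Their proofs, in Appendix B, use a single covariate value and, in (B), only binary responses. Put $\sigma_0^2=\sigma^2$ in (G) and $\sigma_0^2=3/16$ in (B).

**Theorem 2.** *Fix a model and a link. There is a distribution with regression function $1/4$ such that the following holds. If $\hat f_\Pi$ has tail constant $C>0$ on $\mathcal F_0$ and*
$$\gamma>\max\Big\{0,\frac{C-2\sigma_0^2}{C+2\sigma_0^2}\Big\},$$
*then $\mathbb P(\mathcal E(\hat f_\Pi)\ge n^{-2})\ge\exp(-n^\gamma)$ for all sufficiently large $n$.*

Under this distribution the excess risk is nonnegative, so the theorem also bounds its expectation from below. The next result gives the cost of insisting on exponential rates.

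**Theorem 3.** *Consider the dictionary $\mathcal F_0$.*

1. *For the logistic link, no prior has universal exponent $1$.*
2. *For the Gaussian link, in either model, suppose that $\hat f_\Pi$ has universal exponent $1$. Then there is $c>0$ such that, for every sufficiently large $n$, some distribution satisfies $\mathbb P(\mathcal E(\hat f_\Pi)\ge c/\sqrt n)\ge c$.*

*Remark 1.* Part 2 concerns deviations only. At high temperature, exponential weights on the dictionary are minimax optimal in expectation [11] and have universal exponent $1$ [12].

**Proof Idea.** The following heuristic explains the exponent. Suppose the prior has an atom at $1/4$ and mass about $e^{-W(u)}$ at distance $u$. A tail constant $C$ allows the posterior to move to distance $u$ only when the empirical risk improves by at least $\kappa u^2$, where $\kappa=2\sigma_0^2/C$.

A fixed penalty $W(u)$ eventually becomes negligible compared with $nu^2$. So it can enforce this margin only for a limited range of $n$, after which closer points must take over. This forces $W(u)\lesssim u^{-(1-\kappa)/\kappa}$, and hence
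$$\min_u\{W(u)+nu^2\}\lesssim n^{(1-\kappa)/(1+\kappa)}.$$
$Q$-aggregation escapes because its variance penalty grows linearly in $n$. The proof assumes no regularity of the prior. It follows the marginal likelihood along a curve of sample means.

### 3.2 Tightness of Theorems 1 and 2

Fix the Gaussian link at any temperature. Let $\gamma^\star(C)$ be the supremum of all $\gamma$ such that every finite dictionary admits a prior with tail constant $C$ and universal exponent $\gamma$.

**Corollary 1.** *In (G), for $C>2\sigma^2$,*
$$\gamma^\star(C)=\frac{C-2\sigma^2}{C+2\sigma^2}.$$
*In (B), for $C>3$,*
$$\frac{C-3}{C+1}\le\gamma^\star(C)\le\frac{8C-3}{8C+3}.$$

*Proof.* Apply Theorem 1 with $\chi=1$ and with $\kappa=2\sigma^2/C$ or $\kappa=2/(C-1)$, respectively. Theorem 2 gives the upper bounds. ∎

The frontier in (G) does not depend on the temperature, so tempering the likelihood cannot improve it.

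## 4 Admissible $Q$-aggregation

Ordinary posteriors already give admissible estimators with optimal tails. The logistic-link estimator of Theorem 1 is admissible over distributions with binary responses. To see this, fix a covariate distribution and average the expected risk of a competitor over $g\sim\Pi$. The average exceeds that of $\hat f_\Pi$ by the mean squared distance between the two estimators. A competitor that is never worse therefore equals $\hat f_\Pi$ almost surely under the mixture. The mixture gives every label sequence positive conditional probability, so the two risks agree at every distribution with that marginal. The same argument applies in (G) when $\beta=2\sigma^2$, because the laws of the observations are mutually absolutely continuous.

By Theorem 2, these estimators cannot satisfy (2) on every dictionary. To obtain (2), we use priors that depend on $n$ and also model the covariates.

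**Lemma 2.** *Let $\mathcal T=\{1,\dots,m\}$. For $\tau\in\mathcal T$, let $g_\tau:\mathcal X\to[0,1]$ and $V_\tau:\mathcal X\to[0,\infty)$ be measurable, and let $c_\tau\in\mathbb R$. Given $S$ and a test point $x$, let $\hat\tau$ be the smallest minimizer of*
$$H_\tau(S,x)=c_\tau+\sum_{i=1}^n\big[(g_\tau(X_i)-Y_i)^2+V_\tau(X_i)\big]+V_\tau(x).$$
*Then $\hat f_S(x)=g_{\hat\tau}(x)$ is admissible over all distributions on $\mathcal X\times[0,1]$.*

*Proof.* Suppose $\tilde f$ is never worse than $\hat f$. Take finite sets $\mathcal X_0\subseteq\mathcal X$ and $\mathcal Y_0\subseteq[0,1]$ such that $\mathcal Y_0$ contains $g_\tau(x)$ for all $\tau$ and all $x\in\mathcal X_0$. For $\lambda>1$, define distributions on $\mathcal X_0\times\mathcal Y_0$ by
$$P_\tau(x,y)=Z_\tau^{-1}\exp\{-\lambda[(g_\tau(x)-y)^2+V_\tau(x)]\}.$$
Sum the risk comparisons at the $P_\tau$ with weights $Z_\tau^{n+1}e^{-\lambda c_\tau}\lambda^{-\tau}$. This gives
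$$\sum_{S,x}\ \sum_{\tau,y}\lambda^{-\tau}e^{-\lambda[H_\tau(S,x)+(g_\tau(x)-y)^2]}\big[(\tilde f_S(x)-y)^2-(\hat f_S(x)-y)^2\big]\le0 .$$

For fixed $(S,x)$, the normalized inner weights concentrate on $(\tau,y)=(\hat\tau,\hat f_S(x))$ as $\lambda\to\infty$. The inner sum is therefore zero if $\tilde f_S(x)=\hat f_S(x)$, and strictly positive for large $\lambda$ otherwise. There are finitely many pairs $(S,x)$, so the estimators agree on all of them. Every sample and test point is covered by some choice of $\mathcal X_0$ and $\mathcal Y_0$. Hence $\tilde f=\hat f$. ∎

Taking $V_\tau=0$ and $c_\tau=0$ shows that ERM is admissible. The lemma also tells us how to modify $Q$-aggregation: the variance penalty should be charged at the test point as well.

For $\rho$ in the simplex, write $f_\rho=\sum_k\rho_kf_k$ and $V_\rho(x)=\frac12\operatorname{Var}_{k\sim\rho}f_k(x)$. With $\pi$ uniform, the entropy-penalized $Q$-aggregation objective is
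$$\begin{aligned}J(\rho)&=\frac n2\widehat R(f_\rho)+\frac n2\sum_k\rho_k\widehat R(f_k)+32\,\mathrm{KL}(\rho,\pi)\\&=\sum_{i=1}^n\big[(f_\rho(X_i)-Y_i)^2+V_\rho(X_i)\big]+32\,\mathrm{KL}(\rho,\pi).\end{aligned}$$
For fixed $n$ and $M$, the functions $\rho\mapsto J(\rho)+V_\rho(x)$ form an equicontinuous family. So there is a finite ordered grid in the simplex, depending only on $n$ and $M$, on which each of them comes within $e^{-n}$ of its minimum. Let $\rho^x$ be the first minimizer on the grid, and predict
$$\hat f_{\rm adm}(x)=f_{\rho^x}(x).$$

**Theorem 4.** *In (B), for every finite dictionary, $\hat f_{\rm adm}$ is admissible over all distributions at every sample size and has universal exponent $1$. Moreover, for all $P,n,\delta$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f_{\rm adm})\le\frac{104\log M+36\log(1/\delta)+1}n .$$

Admissibility follows from Lemma 2. Appendix C proves the two rates. It shows that the test point changes the prediction by only a fraction of the variance of the aggregate, which $Q$-aggregation can absorb.

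## 5 Conclusion

For finite dictionaries and responses in $[0,1]$, one estimator can be admissible, minimax optimal along the tail, and exponentially fast on each distribution. Requiring a single prior forces a choice. Optimal tails remain possible, but only with a universal exponent below one, and in Gaussian white noise the best exponent is an explicit function of the tail constant.

Several questions remain. The frontier in (B) is determined only up to a constant factor in $1-\gamma$, and we do not know whether the supremum in (G) is attained. For the logistic link, we do not know whether (1) holds with a constant independent of the distance from $\{0,1\}$. Finally, [12] proves for $Q$-aggregation the stronger property that the excess risk is *nonpositive* with exponentially high probability. Theorem 4 gives only (2), and we leave open whether the stronger property is compatible with admissibility and (1) together.

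## A Proof of Theorem 1

### A.1 Construction of the Prior

Let $\omega=\max_I\theta'$ and $\vartheta=\theta/\omega$, so that $1/\chi\le\vartheta'\le1$ on $I$. For $0<s\le1/(4\chi)$, put
$$a=1-\kappa-9\chi s,\qquad q=1-s(\chi-a),\qquad\Gamma=1+sa(1-s),\qquad t_d=s(1-a)q^d .$$
As $s\downarrow0$,
$$\gamma_s:=\frac{\log\Gamma}{\log\Gamma+2\log(1/q)}\longrightarrow\frac{1-\kappa}{2\chi-1+\kappa}.$$
Fix $s$ so small that $a>0$ and $\gamma_s\ge\gamma$. Define the smallest gap at $x$ by
$$w(x)=\inf\{|\vartheta(f_j(x))-\vartheta(f_k(x))|:f_j(x)\ne f_k(x)\},$$
with $w(x)=0$ if all dictionary values at $x$ coincide.

**Predictors.** A word of depth $d$ is a sequence $v=(k_0,(k_1,\pm),\dots,(k_d,\pm))$. The word $(k)$ represents $f_k$. Suppose that $v$ has depth $d$ and represents $g=g_v$, and let $f=f_k$. Define, pointwise,
$$u=\vartheta(g)+s\big[(f-g)-a(\vartheta(f)-\vartheta(g))\big],\qquad r=t_{d+1}w. \tag{4}$$
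Put $e(x)=2r(x)$ if $g(x)\ne f(x)$ and $|u(x)-\vartheta(f_j(x))|<r(x)$ for some $j$. Put $e(x)=0$ otherwise. The two children $(v,k,\pm)$ represent the functions $g_\pm=\vartheta^{-1}(u\pm e)$.

**Lemma 3.** *For every word $v$ of depth $d$ and every $x$, the value $g_v(x)$ is well defined and lies in the convex hull of the dictionary values at $x$. At least one of the following holds:*

- *$f_{k_0}(x)=\dots=f_{k_d}(x)=g_v(x)$;*
- *$|\vartheta(g_v(x))-\vartheta(f_j(x))|\ge t_dw(x)$ for all $j$.*

*Moreover, each step satisfies $|\vartheta(g_\pm)-\vartheta(g)|\le3s|f-g|$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Fix $x$, and write $G,F,F_j$ for the images under $\vartheta$ of $g(x),f(x),f_j(x)$.

If $G=F$, the step changes nothing, and either alternative persists. Otherwise the ratio $(f-g)/(F-G)$ lies in $[1,\chi]$. Hence
$$u=G+\lambda(F-G)\quad\text{with}\quad t_0\le\lambda\le1-q,\qquad\text{and}\qquad|u-G|\le s|f-g|.$$
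If no $F_j$ is at distance less than $r$ from $u$, then $e=0$ and all claims follow.

Suppose instead that $|u-F_j|<r$. By induction, every dictionary value other than $G$ is at distance at least $t_dw\ge r$ from $G$. In particular, $|u-F|\ge qt_dw=r$. If $G$ is itself a dictionary value, then also $|u-G|\ge t_0w\ge r$. These bounds force $F_j$ to lie strictly between $G$ and $F$. Consequently $w\le|F-G|\le|f-g|$, and $e=2r\le2s|f-g|$.

The points $u\pm2r$ are at distance between $r$ and $3r$ from $F_j$. Since $r\le w/4$, they are at distance at least $r$ from all other dictionary values. They remain in the convex hull because there are dictionary values on both sides of $F_j$. ∎

**Lemma 4.** *For a finite dictionary and any covariate distribution, there is $c_0>0$ such that, for all $k$ and all words $v$ of depth $d$, either $\|g_v-f_k\|=0$ or $\|g_v-f_k\|^2\ge c_0q^{2d}$.*

*Proof.* Let $E$ be the set on which $f_{k_0},\dots,f_{k_d},f_k$ are not all equal. Outside $E$ we have $g_v=f_k$. On $E$, Lemma 3 and $\vartheta'\le1$ give $|g_v-f_k|\ge t_dw>0$. Only finitely many sets $E$ arise. Let $c_0$ be the smallest positive value of $t_0^2\|w\mathbf 1_E\|^2$, or $1$ if there is none. ∎

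**Weights.** Let $\ell_k=\log(4/\pi_k)$ and $\ell(v)=\sum_{i=0}^d\ell_{k_i}$. Then $\sum_ve^{-\ell(v)}\le1$. Define
$$A=\frac{2+\omega(2C+1)}{as},\qquad W(k)=A\ell_k,\qquad W(v,k,\pm)=\Gamma W(v)+A\ell_k .$$
We have $W(v)\ge A\ell(v)\ge\ell(v)$ and $W(v)\ge\Gamma^d$. The prior is $\Pi(v)\propto e^{-W(v)}$. In (G), the posterior normalizing constant has finite expectation, so the posterior is defined almost surely.

### A.2 The Posterior Margin

Fix a comparator $f=f_k$ and put $\Lambda(v)=L_n(g_v)-W(v)$. Define
$$T_0(v)=\Lambda(k)-\Lambda(v)-\ell(v),\qquad T_\pm(v)=\Lambda(v,k,\pm)-\Lambda(v),\qquad T=aT_0+\frac{T_++T_-}{2s}.$$
Each of $e^{T_0},e^{T_+},e^{T_-}$ has posterior mean at most one. For $T_0$ this follows from $\sum_ve^{-\ell(v)}\le1$. For $T_\pm$ it follows because appending a letter is injective. By Jensen's and Markov's inequalities, for all $\tau>0$,
$$\int T\,d\Pi_n\le0,\qquad\Pi_n\big(T>(1+1/s)\tau\big)\le3e^{-\tau}. \tag{5}$$

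**Lemma 5.** *With $D=4A/(\omega s)$, every word $v$ satisfies*
$$n\big[\widehat{\mathcal E}(g_v,f)+\kappa\|g_v-f\|_n^2\big]+(2C+1)\ell(v)+\frac{as}\omega W(v)\le\frac2\omega T(v)+D\ell_k .$$

*Proof.* Write $g=g_v$ and $B(g,h)=\int_g^h(z-g)\vartheta'(z)\,dz$. Then
$$L_n(h)-L_n(g)=n\omega\big[\langle Y-g,\vartheta(h)-\vartheta(g)\rangle_n-\langle1,B(g,h)\rangle_n\big].$$
The bounds on $\vartheta'$ and Lemma 3 give
$$B(g,f)\le\tfrac12(f-g)^2,\qquad B(g,g_\pm)\le\tfrac\chi2(\vartheta(g_\pm)-\vartheta(g))^2\le\tfrac92\chi s^2(f-g)^2 .$$
By (4), and because the terms $\pm e$ cancel,
$$a(\vartheta(f)-\vartheta(g))+\frac1{2s}\sum_\pm(\vartheta(g_\pm)-\vartheta(g))=f-g .$$
The likelihood terms in $T$ therefore sum to at least
$$n\omega\Big[\langle Y-g,f-g\rangle_n-\frac{a+9\chi s}2\|g-f\|_n^2\Big]=\frac{n\omega}2\big[\widehat{\mathcal E}(g,f)+\kappa\|g-f\|_n^2\big].$$
The remaining terms sum to
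$$a\big(W(v)-A\ell_k-\ell(v)\big)-\frac{(\Gamma-1)W(v)+A\ell_k}s\ \ge\ asW(v)-\ell(v)-\frac{2A\ell_k}s .$$
Multiply by $2/\omega$ and use $asW(v)\ge(2+\omega(2C+1))\ell(v)$. ∎

### A.3 The Two Guarantees

**Uniform guarantee.** By Lemma 1 and a union bound with weights $e^{-\ell(v)}$, with probability at least $1-\delta$ all words satisfy
$$n\mathcal E(g_v,f)\le n\big[\widehat{\mathcal E}(g_v,f)+\kappa\|g_v-f\|_n^2\big]+C\ell(v)+C\log(1/\delta).$$
By Lemma 5, the right side is at most $2T(v)/\omega+D\ell_k+C\log(1/\delta)$. Average over $\Pi_n$, and use (5) and convexity of the risk. This proves part 1.

**Universal guarantee.** Let the dictionary be finite and let $f$ be a best element. We have
$$\mathbb E\exp\{n(\tfrac12\|g_v-f\|^2-\|g_v-f\|_n^2)\}\le1.$$
This is immediate in (G). In (B) it follows from $e^{-z}\le1-z/2$ on $[0,1]$.

Combine this bound with Lemma 1 at $\kappa/2$, whose constant is at most $2C$. With probability at least $1-2e^{-\tau}$, all words satisfy
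$$n\mathcal E(g_v,f)+\frac{\kappa n}4\|g_v-f\|^2\le n\big[\widehat{\mathcal E}(g_v,f)+\kappa\|g_v-f\|_n^2\big]+(2C+1)(\ell(v)+\tau).$$
On this event, consider a word of depth $d$ with $\mathcal E(g_v,f)>0$ and $T(v)\le(1+1/s)\tau$. Lemmas 4 and 5 give
$$nq^{2d}+\Gamma^d\le K(\tau+1).$$
By the definition of $\gamma_s$, the left side is at least
$$(nq^{2d})^{\gamma_s}(\Gamma^d)^{1-\gamma_s}=n^{\gamma_s}\ge n^\gamma .$$

So no such word exists if $\tau=n^\gamma/(2K)$ and $n$ is large. By (5), the words with positive excess risk then have posterior mass at most $3e^{-\tau}$. Their excess risks are bounded, so convexity gives $\mathcal E(\hat f_\Pi)\le K'e^{-\tau}$. Enlarging the constants covers the remaining $n$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Reduction to One Dimension

Let the covariate distribution be a point mass at $x_0$. Identify $\Pi$ with the law of $u=g(x_0)-1/4$. Let $P_\zeta$ have regression value $1/4+\zeta$, with Bernoulli responses in (B), and put $\bar y=\langle Y,1\rangle_n-1/4$. Define
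$$t(u)=\theta(\tfrac14+u)-\theta(\tfrac14),\qquad b(u)=\int_0^uz\,\theta'(\tfrac14+z)\,dz,\qquad\lambda_y(u)=y\,t(u)-b(u).$$
When $\bar y=y$, the posterior is proportional to $e^{n\lambda_y(u)}\Pi(du)$. For the logistic link, this expression is extended to the endpoints by continuity. The posterior mean $m_n(y)$ of $u$ is nondecreasing in $y$, because $t$ is increasing.

We use three facts.

**(F1)** If $m_n(y)\ge u\ge2\zeta\ge0$, then under $P_\zeta$ we have $\mathcal E(\hat f_\Pi)\ge u(u-2\zeta)$ on the event $\{\bar y\ge y\}$. This follows by comparison with the constant $1/4$.

**(F2)** For $0\le\zeta\le y\le1/5$ and $n\ge4$,
$$\mathbb P_\zeta(\bar y\ge y)\ge n^{-K}\exp\{-n(y-\zeta)^2/(2\sigma_0^2)\}.$$
In (G) this is the usual lower bound on the Gaussian tail. In (B), use $\mathbb P(\mathrm{Bin}(n,p)=j)\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n,p)}$ with $j=\lceil n(1/4+y)\rceil$, together with $\mathrm{kl}(p',p)\le\frac83(p'-p)^2$ for $p,p'\in[1/4,3/4]$.

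**(F3)** Let $\omega_-=\inf_{(0,1)}\theta'$ and $\omega_+=\max_{[1/4,3/4]}\theta'$. For $0<u\le1/2$,
$$\omega_-u\le t(u)\le\omega_+u,\qquad b(u)\le u\,t(u)/2 .$$
To see the last inequality, pair $z<u/2$ with $u-z$ and note that $\theta'(1/4+z)\ge\theta'(1/4+u-z)$. Equality holds for the Gaussian link, and for both links at $u=1/2$. For the logistic link and $u<1/2$, the inequality is strict.

**Lemma 6.** *If $\mathcal E(\hat f_\Pi)\to0$ in probability under $P_{1/12}$, then $1/12$ belongs to the support of $\Pi$.*

*Proof.* Suppose that $\Pi$ has no mass within distance $r>0$ of $1/12$. As $y$ increases from $y_-=1/12-n^{-1/2}$ to $y_+=1/12+n^{-1/2}$, the posterior odds of $\{u>1/12\}$ are multiplied by at least $e^{c\sqrt n}$. So these odds are at least $e^{c\sqrt n/2}$ at $y_+$ or at most $e^{-c\sqrt n/2}$ at $y_-$.

For each large $n$, it follows that $m_n(y_+)\ge1/12+r/2$ or $m_n(y_-)\le1/12-r/2$. By monotonicity and the central limit theorem, the excess risk is at least $r^2/4$ with probability bounded away from zero, a contradiction. ∎

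The hypothesis of Lemma 6 holds for every prior with a finite tail constant or with universal exponent $1$.

### B.2 Proof of Theorem 2

Choose $0<\kappa<\min\{1,2\sigma_0^2/C\}$ and $p\in(1/(1+\kappa),1)$ with $2p-1<\gamma$. This is possible by the assumption on $\gamma$, and it gives $p>1/2$.

**Step 1: The tail constant bounds the posterior mean.** For all large $n$,
$$m_n(y)\le\frac{2y}{1+\kappa}\qquad\text{whenever }\ \frac{n^{p-1}}{10}\le y\le\frac15. \tag{6}$$
Suppose otherwise, and put $u=2y/(1+\kappa)$ and $\zeta=(1-\kappa)u/2$. Then $y-\zeta=\kappa u$. By (F1) and (F2), under $P_\zeta$ the excess risk is at least $\kappa u^2$ with probability at least $n^{-K}e^{-n\kappa^2u^2/(2\sigma_0^2)}$. Taking $\delta$ to be half of this number gives
$$\kappa u^2\le\frac{C\kappa^2u^2}{2\sigma_0^2}+\frac{K\log n}n .$$
Since $C\kappa<2\sigma_0^2$, this implies $u^2=O(\log n/n)$, which is incompatible with $p>1/2$.

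**Step 2: Two inequalities for the marginal likelihood.** For $0<y\le1/5$, let
$$Z_n(y)=\int_{(0,1/2]}e^{n\lambda_y}\,d\Pi ,$$
which is positive by Lemma 6. Let $\nu_{n,y}$ be the posterior conditioned on $(0,1/2]$, and write $\nu[\cdot]$ for expectation under $\nu$.

For $u\le0$ we have $\lambda_y(u)\le-\omega_-y|u|$. For $u\ge1/2$ we have $\lambda_y(u)\le\lambda_y(1/2)\le0$. Hence the complement of $(0,1/2]$ contributes at most $1$ to the normalizing constant, and at least $-1/(n\omega_-y)$ to the unnormalized first moment. It follows that
$$Z_n(y)\,\nu_{n,y}[u]\le(Z_n(y)+1)\max\{m_n(y),0\}+\frac1{n\omega_-y}. \tag{7}$$
Also $Z_n(y)\,\nu_{n,y}[e^{-nyt}]\le1$, because $b\ge0$. Jensen's inequality gives
$$\nu_{n,y}[t]\ge\frac{\log Z_n(y)}{ny}. \tag{8}$$

**Step 3: The marginal likelihood stays large along a curve.** Fix $\epsilon>0$ such that
$$\frac{(1+\epsilon)^5}{1+\kappa}<p,\qquad\frac1\epsilon\ge\max\Big\{e,\frac{2\omega_+}{\omega_-}\Big\}.$$
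For an integer $N$, set $y_n=\frac1{10}(N/n)^{1-p}$ for $n\ge N$. We claim that, if $N$ is large enough,
$$Z_n(y_n)\ge1/\epsilon\qquad\text{for all }n\ge N. \tag{9}$$

By (F3), $\lambda_{1/10}$ is positive near $1/12$. Lemma 6 therefore gives $Z_N(1/10)\to\infty$, which starts the induction. For the inductive step, note that $n^{p-1}/10\le y_n\le1/10$ for every $N$. All constants and thresholds on $n$ in this step are therefore independent of $N$.

Assume (9) at $n$. Write $y'=(1+\epsilon)y_n$, $\nu=\nu_{n,y_n}$ and $\nu'=\nu_{n,y'}$, and put
$$u_j=(1+\epsilon)^{2+j}\,\frac{2y_n}{1+\kappa},\qquad j=1,2,3 .$$
We have $Z_n(y')\ge1/\epsilon$ and $ny_n^2\ge n^{2p-1}/100$. Thus (6) and (7) give $\nu'[u]\le u_1$ for large $n$. By Markov's inequality, $\nu'(u\le u_2)\ge\epsilon/(1+\epsilon)$. Since $d\nu/d\nu'$ is proportional to $e^{-n\epsilon y_nt}$,
$$\nu(u>u_3)\le\frac{1+\epsilon}\epsilon\exp\{-n\epsilon y_n(t(u_3)-t(u_2))\}\le Ke^{-cn^{2p-1}}.$$

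Let $h_n=(n+1)y_{n+1}-ny_n$. Concavity of $n\mapsto n^p$ gives $h_n\ge p\,y_{n+1}$. By the choice of $\epsilon$, we have $h_n-u_3/2\ge cy_n$ for large $n$. Jensen's inequality, (F3) and (8) now yield
$$\begin{aligned}\log\frac{Z_{n+1}(y_{n+1})}{Z_n(y_n)}&\ge\nu[h_nt-b]\ \ge\ \nu\big[t\cdot(h_n-u/2)\big]\\&\ge(h_n-u_3/2)\,\nu[t]-\omega_+\nu(u>u_3)\\&\ge\frac cn-Ke^{-cn^{2p-1}} .\end{aligned}$$
This is positive for large $n$, which proves (9).

**Step 4: Conclusion.** Fix such an $N$. By (8), (9) and (F3), $\nu_{n,y_n}[u]\ge1/(n\omega_+y_n)$. Substituting into (7) and using $Z_n(y_n)\ge2\omega_+/\omega_-$ gives
$$m_n(y_n)\ge\frac1{4n\omega_+y_n}\ge\frac1n$$
for large $n$. By (F1) and (F2), under the fixed distribution $P_0$,
$$\mathbb P_0\big(\mathcal E(\hat f_\Pi)\ge n^{-2}\big)\ge n^{-K}e^{-Kn^{2p-1}}\ge e^{-n^\gamma}$$
for all large $n$. ∎

### B.3 Proof of Theorem 3

Suppose that $\hat f_\Pi$ has universal exponent $1$. For each $\zeta\in[0,1/24]$ and all sufficiently small $z>0$, we have, for large $n$,
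$$m_n(\zeta+z)\le2\zeta+Ke^{-cn}. \tag{10}$$
Indeed, for small $z$, (F2) shows that the event $\{\bar y\ge\zeta+z\}$ has probability larger than the failure probability allowed by (2). Then (F1) gives (10).

We will use the following observation several times.

**(F4)** If $\Pi(\lambda_y>\alpha)>0$ for some $\alpha$, then the posterior mass of $\{\lambda_y\le\alpha\}$ at $y$ is exponentially small in $n$. For $y>0$ and $\alpha\ge0$, this set contains $\{u\le0\}$.

Let $u_0$ be the essential infimum of $u$ under $\Pi$ restricted to $\{u>0\}$. By Lemma 6, $0\le u_0\le1/12$.

**The prior has a gap.** Suppose $u_0=0$, and take $\zeta=0$ and $y=z$ in (10). The prior charges $(0,z]$, where $\lambda_y>0$ by (F3). So (F4) applies with some $\alpha>0$. For small $u'>0$, the posterior mass of $\{u\le u'\}$ then tends to zero. Thus $\liminf_nm_n(y)\ge u'$, contradicting (10). Hence $u_0>0$.

**Logistic link.** By (F3), we can choose $y$ and $\zeta$ with $b(u_0)/t(u_0)<y<\zeta<u_0/2$. Then $\lambda_y$ is positive near $u_0$, so (F4) gives $m_n(y)\ge u_0-o(1)$. Under $P_\zeta$, the event $\{\bar y\ge y\}$ has probability tending to one. On it the excess risk is at least $u_0(u_0-2\zeta)-o(1)$, by (F1). This contradiction proves part 1.

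**Gaussian link.** We first show that $\Pi$ has an atom at $u_0$. Take $\zeta=u_0/2$ and $y=\zeta+z<u_0$ in (10). By (F4), the posterior mass of $\{u\le0\}$ is exponentially small. Together with (10), this shows that the posterior mean of $(u-u_0)_+$ is at most $Ke^{-cn}$.

If there were no atom, every interval $(u_0,u_0+r]$ would have positive prior mass. The function $\lambda_y$ is decreasing beyond $u_0$, and its maximum on the support is at $u_0$. The same posterior mean would therefore be at least
$$c_r\exp\{-n[\lambda_y(u_0)-\lambda_y(u_0+r)]\}$$
for some $c_r>0$. For small $r$ this is a contradiction.

Finally, let $\zeta_n=u_0/2-n^{-1/2}$ and $y_n=u_0/2+n^{-1/2}$. Since $n\lambda_{y_n}(u_0)=t(u_0)\sqrt n$, the atom gives $m_n(y_n)\ge u_0-Ke^{-c\sqrt n}$. By the central limit theorem, $\mathbb P_{\zeta_n}(\bar y\ge y_n)$ is bounded away from zero. On this event, (F1) gives $\mathcal E(\hat f_\Pi)\ge u_0/\sqrt n$ for large $n$. ∎

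## C Proof of Theorem 4

Let $\hat\rho$ minimize $J$ over the whole simplex. The entropy term makes all its coordinates positive. Let $f_\star$ be a best dictionary element, and write $\Delta_k=f_k-f_\star$.

### C.1 The Effect of the Test Point

Fix $x$. Put $z_k=f_k(x)-f_{\hat\rho}(x)$ and
$$v=\sum_k\hat\rho_kz_k^2,\qquad H=\mathrm{KL}(\rho^x,\hat\rho),\qquad B=\frac v{16}+16H .$$
Under $\hat\rho$, both $z_k$ and $z_k^2-v$ have mean zero, absolute value at most one, and variance at most $v$. Their logarithmic moment generating functions are thus at most $\lambda^2v$ for $|\lambda|\le1$. The Donsker–Varadhan inequality with $\lambda=\pm1/16$ gives
$$\Big|\sum_k\rho^x_kz_k\Big|\le B,\qquad\Big|\sum_k\rho_k^xz_k^2-v\Big|\le B .$$
Since also $|\sum_k\rho_k^xz_k|\le1$, it follows that $V_{\hat\rho}(x)-V_{\rho^x}(x)\le B$.

Convexity of $J$ and the choice of the grid give
$$32H\le J(\rho^x)-J(\hat\rho)\le V_{\hat\rho}(x)-V_{\rho^x}(x)+e^{-n}\le B+e^{-n}.$$
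Hence $B\le v/8+e^{-n}$, and so $|\hat f_{\rm adm}(x)-f_{\hat\rho}(x)|\le v/8+e^{-n}$. The loss is $2$-Lipschitz, and $v\le\sum_k\hat\rho_k\Delta_k(x)^2$. Therefore
$$\mathcal E(\hat f_{\rm adm})\le\Xi+2e^{-n},\qquad\Xi:=\mathcal E(f_{\hat\rho})+\frac14\sum_k\hat\rho_k\|\Delta_k\|^2. \tag{11}$$

### C.2 The Two Guarantees

Write $P$ and $P_n$ for the population and empirical means, and define
$$U_{jk}(x,y)=\Delta_k(x)\big(f_\star(x)+f_j(x)-2y+\tfrac14\Delta_k(x)\big).$$
Then $|U_{jk}|\le3|\Delta_k|$ and $\Xi=\sum_{j,k}\hat\rho_j\hat\rho_k\,PU_{jk}$. Equating the partial derivatives of $J$ in coordinates $k$ and $\star$ gives
$$\sum_j\hat\rho_jP_nU_{jk}+\frac14\|\Delta_k\|_n^2=\frac{32}n\log\frac{\hat\rho_\star}{\hat\rho_k}\le\frac{32}n\log\frac1{\hat\rho_k}. \tag{12}$$

**Uniform guarantee.** Apply $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$, with $z=-U_{jk}/36$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $j,k$ satisfy
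$$PU_{jk}\le P_nU_{jk}+\frac14\|\Delta_k\|_n^2+\frac{36\log(M^2/\delta)}n .$$
Average with weights $\hat\rho_j\hat\rho_k$ and use (12). The entropy of $\hat\rho$ is at most $\log M$, so
$$\Xi\le\frac{32\log M+36\log(M^2/\delta)}n .$$
Together with (11) and $2e^{-n}\le1/n$, this is the stated bound.

**Universal guarantee.** Fix $P$. By Hoeffding's inequality, with probability at least $1-Ke^{-cn}$,
$$P_nU_{jk}+\tfrac14\|\Delta_k\|_n^2\ge PU_{jk}+\tfrac18\|\Delta_k\|^2$$
for all $j$ and all $k$ with $\|\Delta_k\|>0$.

Put $G_k=\sum_j\hat\rho_jPU_{jk}$, so that $\Xi=\sum_k\hat\rho_kG_k$ and $G_k\le3$. If $G_k>0$, then $\|\Delta_k\|>0$, and on the event above (12) gives $\hat\rho_k\le\exp(-n\|\Delta_k\|^2/256)$. Hence $\Xi\le3Me^{-cn}$, and (11) gives universal exponent $1$. ∎
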